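\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{hypo}{Hypothesis}

\newcommand{\pc}{\overline{p_j}}
\newcommand{\pg}{\underline{p_j}}
\newcommand{\CP}{\mathit{CP}}
\newcommand{\alg}{\textsc{Raise}}
\newcommand{\pbname}{$(Pm,Pk)\mid \mathit{prec}\mid C_{\max}$}

\title{Scheduling on Hybrid Platforms:\\ Short Proofs without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid platform has $m$ CPUs and $k\le m$ GPUs, and the duration of a task depends on the type of processor that runs it. For makespan minimization under precedence constraints, Fagnon, Kacem, Lucarelli and Simon obtained the approximation ratio $3+4\sqrt{(1-k/m)/(2-k/m)}\le 3+2\sqrt2$. Their proof and its later improvements solve and round a linear program. We give an elementary proof, using a different algorithm that has no parameter and repeatedly raises counters along a critical path. One potential function yields the ratio $3+2\sqrt{1-k/m}$, which is at least as good for all $m\ge k$. One integration then yields $4.147$, matching Chen's recent bound for arbitrary platforms. We also shorten the proof of their lower bound of $3$ under the same assumptions, namely a hypothesis of Bazzi and Norouzi-Fard and $P\ne NP$.
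\end{abstract}

\section{Introduction}

On a machine that combines CPUs with a smaller number of GPUs, a scheduler faces a tradeoff. Sending a task to a GPU may shorten the critical path of the application, but it uses up the scarcer resource.

Formally, there are $m$ identical CPUs and $k$ identical GPUs, with $m\ge k\ge1$, and a directed acyclic graph $G=(V,E)$ on $n$ tasks. Task $j$ runs without interruption on one processor, after all its predecessors have finished. It takes time $\pc$ on a CPU and $\pg$ on a GPU, and these times are arbitrary non-negative rationals. The problem of minimizing the makespan is written \pbname.

Fagnon, Kacem, Lucarelli and Simon~\cite{FKLS} proved that this problem can be approximated in polynomial time within
\begin{equation}\label{eq:target}
3+4\sqrt{\frac{1-k/m}{2-k/m}}\;\le\;3+2\sqrt2 .
\end{equation}
Their algorithm HLP-$b$ solves a linear program that allocates the tasks fractionally to the two sides. It rounds the solution by a four-case rule, whose threshold is tuned to $k/m$, and then applies List Scheduling. Later work~\cite{FLR,Chen} improves the rounding and keeps the linear program.

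We prove the guarantee~\eqref{eq:target}, for all $m\ge k$, by replacing HLP-$b$ with an algorithm that needs no relaxation, solver or rounding. Each task has a counter $\lambda_j$ and takes the side that attains
\[
\min\Big\{\Big(\frac1m+\lambda_j\Big)\pc,\ \Big(\frac1k+\lambda_j\Big)\pg\Big\}.
\]
The counters start at zero and grow at unit speed along a critical path. Let $\Phi$ be the sum of these minima and $T$ the optimal makespan. After time $t$, comparison with an optimal schedule gives $\Phi\le(2+t)T$. The average loads of the two sides add up to at most $\Phi$. The critical path length is the growth rate of $\Phi$ and never increases, so it is at most $\Phi/t$. List Scheduling therefore finishes by $(1+1/t)(2+t)T$, which equals $(3+2\sqrt2)T$ for $t=\sqrt2$. Taking the initial value of $\Phi$ into account improves the ratio to $3+2\sqrt{1-k/m}$.

The second theorem of~\cite{FKLS} excludes every ratio below $3$, even for related processors, assuming $P\neq NP$ and a hypothesis of Bazzi and Norouzi-Fard~\cite{BN}. We prove the same statement with a lighter version of their reduction. All proofs are given in full.

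\subsection*{Organization of the paper}

Section~\ref{sec:related} discusses earlier results and the origin of the ideas we use. Section~\ref{sec:algo} contains the algorithm and its analysis, and Section~\ref{sec:lb} the conditional lower bound. Section~\ref{sec:conclusion} raises two questions.

\section{Related Work}\label{sec:related}

On identical processors, Graham's List Scheduling is a $2$-approximation~\cite{Graham}. Svensson~\cite{Svensson} showed that this factor is optimal under a variant of the Unique Games Conjecture, and a recent preprint of Jansen and Ohnesorge~\cite{JO2} obtains NP-hardness. Liu and Liu~\cite{LL} and Jaffe~\cite{Jaffe} extended Graham's analysis to tasks with prescribed processor types. Lemma~\ref{lem:list} below is this classical bound.

For hybrid platforms, Kedad-Sidhoum, Monna and Trystram~\cite{KMT} introduced the allocation linear program and obtained the ratio $6$, which was then lowered to~\eqref{eq:target}. Fagnon, Lucarelli and Rapine~\cite{FLR} reached $5$ with a simpler rounding rule (see also the account in~\cite{Chen}). Chen~\cite{Chen} reached $4.147$ by averaging over several rounding thresholds, following an idea of Jansen and Ohnesorge~\cite{JO1}. These two papers on hybrid platforms also give bounds in terms of $m$ and $k$ that can be sharper than ours. Our contribution is thus the algorithm and its proof, not a better ratio. Combinatorial algorithms were known with ratios that grow with $m/k$, such as the online ratio $2\sqrt{m/k}+1$ of Canon et al.~\cite{CMSV}. We know of no earlier constant ratio obtained without linear programming.

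Choosing the allocation is a discrete time-cost tradeoff problem, for which Skutella~\cite{Skutella} gave bicriteria approximations by rounding a linear relaxation. Our counters can be read as Lagrange multipliers of the path constraints; such multipliers go back to Fulkerson's flow method~\cite{Fulkerson}. Raising a multiplier until some item is paid for is the method of Bar-Yehuda and Even~\cite{BE}. Daboul, Held, Vygen and Wittke~\cite{DHVW} applied it to the paths of a time-cost tradeoff instance, and theirs is the closest algorithm to ours that we know. It must meet a hard deadline, and its ratio depends on the number of tasks on a path (see also~\cite{DHV}). Here the path length is part of the objective, and the potential argument gives a constant ratio.

\section{A Combinatorial Approximation Algorithm}\label{sec:algo}

An \emph{allocation} assigns each task to the CPU side or to the GPU side, and so fixes its processing time. A \emph{critical path} is a path of $G$ with the largest total processing time. We write $\CP$ for this length, and put
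\[
W=\frac1m\sum_{j\text{ on CPU}}\pc+\frac1k\sum_{j\text{ on GPU}}\pg .
\]

\subsection{The Algorithm \alg}

Every task $j$ has a counter $\lambda_j$, initially $0$. Its \emph{cost} is $(1/m+\lambda_j)\pc$ on the CPU side and $(1/k+\lambda_j)\pg$ on the GPU side. At all times it is allocated to the cheaper side, with ties going to the GPUs.

\begin{enumerate}
\item Choose a critical path of the current allocation. Raise the counters of its tasks at unit speed until some task changes side. Repeat such rounds, stopping when no task of the chosen path would ever change side.
\item Among the allocations encountered, including the first and the last, take one that minimizes $W+\CP$. Apply List Scheduling to it: whenever a processor is idle and a task allocated to its side is ready, start such a task.
\end{enumerate}

Since $k\le m$, a task with $\pc<\pg$ always stays on the CPU side. For any other task, the CPU cost minus the GPU cost is non-decreasing in $\lambda_j$. Hence \emph{a task moves at most once, from a CPU to a faster GPU}. In particular, $\CP$ never increases.

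There are thus at most $n+1$ longest-path computations, and \alg{} uses $O(n(n+|E|))$ arithmetic operations. A task that moves does so when its counter reaches $(\pg/k-\pc/m)/(\pc-\pg)$. After each round, every counter is an integer combination of these positive rationals and is at most their sum, so all numbers have polynomial size.

\subsection{Analysis of the Algorithm \alg}

\begin{lemma}\label{lem:list}
For any allocation, List Scheduling has makespan at most $W+\CP$.
\end{lemma}

\begin{proof}
Build a path backwards from a task that finishes last, always passing to the predecessor that finishes last, until there is none. At every instant of the schedule, some task of this path is either running, or ready and waiting. The first situation lasts at most $\CP$ in total. In the second, all CPUs or all GPUs are busy, which lasts at most $W$ in total.
\end{proof}

Let $t$ denote the total time spent raising counters. For the analysis, let the counters on the last chosen path grow forever, which changes no allocation. Then $W(t)$, $\CP(t)$ and the current cost $\phi_j(t)$ of each task are defined for all $t\ge0$. The potential $\Phi(t)=\sum_j\phi_j(t)$ is continuous and piecewise linear. By the definition of the costs,
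\begin{equation}\label{eq:phi}
W(t)\le\Phi(t)\qquad\text{and}\qquad \CP(t)=\Phi'(t),
\end{equation}
where $\Phi'$ is the right derivative. Let $T$ be the optimal makespan.

\begin{lemma}\label{lem:phi}
For all $t\ge 0$,
\[
\Phi(t)\le(2+t)\,T\qquad\text{and}\qquad\Phi(t)-\Phi(0)\le\Big(1-\frac km+t\Big)\,T .
\]
\end{lemma}

\begin{proof}
Fix an optimal schedule. In it, let task $j$ take time $p_j^*$, on a side with $m_j\in\{m,k\}$ processors. The total work is at most $mT$ on the CPUs and at most $kT$ on the GPUs. Moreover $\sum_j\lambda_jp_j^*\le tT$, because the growth rate of this sum is always the length of some path in the optimal schedule. Both bounds therefore follow by summing, over all tasks,
\begin{equation}\label{eq:task}
\phi_j(t)\le\Big(\frac1{m_j}+\lambda_j\Big)p_j^*
\qquad\text{and}\qquad
\phi_j(t)-\phi_j(0)\le\Big(\frac1{m_j}-\frac1m+\lambda_j\Big)p_j^* .
\end{equation}
The first inequality holds because $j$ is on its cheaper side. It implies the second if $\phi_j(0)\ge p_j^*/m$. Otherwise $j$ takes less than $p_j^*$ on its initial side, and the option of staying there gives $\phi_j(t)\le\phi_j(0)+\lambda_jp_j^*$.
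\end{proof}

\begin{theorem}\label{thm:approx}
For all $m\ge k\ge1$, \alg{} is a polynomial-time algorithm for \pbname{} with approximation ratio at most
\[
3+2\sqrt{1-k/m}\;\le\;3+4\sqrt{\frac{1-k/m}{2-k/m}}\;\le\;3+2\sqrt2 .
\]
\end{theorem}

\begin{proof}
Let $C$ be the makespan returned, and let $t>0$. Since $\CP=\Phi'$ never increases, $t\,\CP(t)\le\Phi(t)-\Phi(0)$. By~\eqref{eq:phi} and Lemmas~\ref{lem:list} and~\ref{lem:phi},
\[
C\le W(t)+\CP(t)\le\Phi(t)+\frac{\Phi(t)-\Phi(0)}{t}\le\Big(3+t+\frac{1-k/m}{t}\Big)T .
\]
Take $t=\sqrt{1-k/m}$, or let $t\to0$ if $k=m$. The two comparisons in the statement follow from $0<k/m\le1$.
\end{proof}

This proves the guarantee of~\cite{FKLS}. Averaging over the run, in the spirit of the threshold averaging of~\cite{JO1,Chen}, also gives Chen's constant.

\begin{corollary}
For all $m\ge k\ge 1$, the approximation ratio of \alg{} is less than $4.147$.
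\end{corollary}

\begin{proof}
By Lemma~\ref{lem:list} and~\eqref{eq:phi}, $C\le\Phi(s)+\Phi'(s)$ for all $s\ge0$. Multiplying by $e^s$ and integrating over $[0,t]$ gives $(e^t-1)C\le e^t\Phi(t)-\Phi(0)$. By Lemma~\ref{lem:phi},
\[
C\le\Phi(t)+\frac{\Phi(t)-\Phi(0)}{e^t-1}\le\Big(2+t+\frac{1+t}{e^t-1}\Big)T .
\]
Take $t=1.15$, for which $e^t>3.158$.
\end{proof}

The analysis in~\cite{FKLS} compares the makespan with the value of the linear program, and this feature is not lost. The inequalities~\eqref{eq:task} hold whichever side defines $p_j^*$ and $m_j$, so they can be averaged over a fractional allocation. All our bounds therefore remain valid for any $T$ that bounds the two average loads and all path lengths of some fractional allocation.

\section{Conditional Lower Bound}\label{sec:lb}

We now reprove the hardness theorem of~\cite{FKLS}. The cyclic use of three kinds of layers is theirs, and builds on~\cite{BN}. Matching the number of tasks per vertex to the size of a processor pool comes from the reduction for related machines in~\cite{BN}. We make two simplifications. Each chain of tasks in~\cite{FKLS} becomes a single task with a GPU of its own, so that chains need not be interleaved. For soundness, one cut time per layer replaces the trimmed pseudo-schedule.

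\begin{theorem}[\cite{FKLS}]\label{thm:lb}
Assume Hypothesis~\ref{hyp} and $P\ne NP$, and let $\alpha>0$. Then \pbname{} cannot be approximated within $3-\alpha$ in polynomial time. This holds even for related processors, that is, when $\pc/\pg$ is the same for all tasks.
\end{theorem}

\begin{hypo}[Bazzi and Norouzi-Fard~\cite{BN}]\label{hyp}
Fix any $\varepsilon,\delta\in(0,1)$ small enough and any integers $q,Q>1$. Consider graphs with layers $V_1,\dots,V_q$ of a common size $N$, whose edges join consecutive layers. It is NP-hard to tell the following cases apart.
\begin{itemize}
\item YES: each layer $V_i$ splits into classes $V_{i,0},\dots,V_{i,Q-1}$ of size at least $(1-\varepsilon)N/Q$, such that every edge between $V_{i,j}$ and $V_{i+1,j'}$ has $j\le j'$.
\item NO: for each $i<q$, any $\lfloor\delta N\rfloor$ vertices of $V_i$ and any $\lfloor\delta N\rfloor$ vertices of $V_{i+1}$ are joined by at least one edge.
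\end{itemize}
\end{hypo}

Fix a large integer $Q\ge4$, and take $q=3Q$, $\varepsilon=1/Q^2$ and $\delta=1/Q$. We may assume $N\ge Q$, since the remaining graphs have bounded size.

\paragraph{Reduction.}
The platform has $k=Q^2N$ GPUs and $m=QNk$ CPUs, and a GPU is $N$ times faster than a CPU. Each vertex of $V_i$ becomes a \emph{block} of independent tasks:
\begin{center}
\begin{tabular}{c|c|c|c|c}
type & $i \bmod 3$ & tasks in a block & CPU time & GPU time\\ \hline
$a$ & $1$ & $k-QN$ & $N$ & $1$\\
$b$ & $2$ & $m$ & $1$ & $1/N$\\
$c$ & $0$ & $1$ & $N^2$ & $N$
\end{tabular}
\end{center}
For each edge between $u\in V_i$ and $v\in V_{i+1}$, the whole block of $u$ precedes the whole block of $v$. The instance is built in time polynomial in $N$.

\begin{lemma}[Completeness]\label{lem:yes}
In the YES case, some schedule has makespan at most $(Q+5)N$.
\end{lemma}

\begin{proof}
Reserve one GPU for each of the $QN$ tasks of type $c$. The other GPUs can run one block of type $a$ per time unit, and the CPUs one block of type $b$ per time unit. Put $w=N/(Q-1)$. Every class has size at most
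\[
N-(Q-1)(1-\varepsilon)\frac NQ\le \frac NQ+\frac N{Q^2}\le w .
\]
Start class $V_{i,j}$ at time
\[
s_{i,j}=(i+j-1)\,w+\lfloor (i-1)/3\rfloor\, N .
\]
For types $a$ and $b$, run its blocks one after another, which takes at most $w$. For type $c$, run them in parallel, which takes $N$.

In both cases the class ends by $s_{i+1,j}$, and $s_{i+1,j}\le s_{i+1,j'}$ for $j\le j'$. So the precedence constraints hold. No processor is used twice at once: a layer of type $a$ or $b$ occupies $Q$ consecutive windows of length $w$, of total length $N+w$, while successive layers of the same type start $N+3w$ apart. The makespan is at most $s_{3Q,Q-1}+N=(4Q-2)w+QN\le(Q+5)N$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
In the NO case, every schedule has makespan at least $3(Q-3)N$.
\end{lemma}

\begin{proof}
Say that a block starts with its first task and ends with its last. Put $h=\lfloor N/Q\rfloor$ and $t_0=0$, and let $t_i$ be the $h$-th largest end time among the blocks of layer $i$.

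Fewer than $h$ blocks of layer $i$ end after $t_i$. Also, fewer than $h$ start before $t_{i-1}$. This is clear for $i=1$. For $i>1$ it follows from the NO property, since such blocks have no edge to the $h$ blocks of layer $i-1$ that end last. Hence at least $(1-2/Q)N$ blocks of layer $i$ run entirely within $[t_{i-1},t_i]$.

We claim that $\Delta=t_i-t_{i-1}$ is at least $(1-3/Q)N$. We may suppose $\Delta<N$. Then no task of type $c$ fits in the interval, and tasks of type $a$ fit only on GPUs. The number of blocks that fit is thus at most
\[
\frac{k\Delta}{k-QN}=\frac{\Delta}{1-1/Q}\quad\text{for type }a,
\qquad
\frac{(m+Nk)\Delta}{m}\le\frac{\Delta}{1-1/Q}\quad\text{for type }b .
\]
So $\Delta\ge(1-1/Q)(1-2/Q)N\ge(1-3/Q)N$. Summing over the $3Q$ layers gives $t_{3Q}\ge3(Q-3)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Choose $Q$ so large that $3(Q-3)>(3-\alpha)(Q+5)$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, a $(3-\alpha)$-approximation returns a makespan below $3(Q-3)N$ in the YES case and not in the NO case. It would therefore decide the problem of Hypothesis~\ref{hyp}.
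\end{proof}

\begin{corollary}[\cite{FKLS}]
Assume Hypothesis~\ref{hyp} and $P\ne NP$, and fix $\alpha>0$ and a rational $\mu\ge1$. With arbitrary processing times, \pbname{} cannot be approximated within $3-\alpha$ in polynomial time on platforms with $m/k=\mu$.
\end{corollary}

\begin{proof}
Take $Q$ to be a large multiple of the denominator of $\mu$. Use $m=\mu k$ in the reduction, and give the tasks of type $b$ GPU time $N$. The proof of Lemma~\ref{lem:yes} is unchanged. In Lemma~\ref{lem:no}, when $\Delta<N$, tasks of type $b$ now fit only on CPUs, so at most $\Delta$ blocks of that type fit. The same gap follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The approximation guarantee of Fagnon, Kacem, Lucarelli and Simon, and the later constant $4.147$, can be obtained from at most $n+1$ longest-path computations and one run of List Scheduling. The analysis needs only two bounds on a single potential. The main remaining question is where the approximation threshold lies between the conditional lower bound $3$ and $4.147$. It would also be useful to know whether the layered graphs of~\cite{JO2} can replace Hypothesis~\ref{hyp} in Section~\ref{sec:lb}.

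\end{document}
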